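\documentclass[10pt, a4paper, notitlepage]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[small]{titlesec}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\given}{\,|\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{The price of robustness to the noise level in Bayesian adaptation,
and the optimality of Poisson truncated series priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian series prior with inverse gamma scaling attains the minimax rate for a range of
smoothness levels if its truncation point is geometric. If the truncation point is Poisson, it
loses a logarithmic factor. We ask what is gained in return, and show that it is robustness to an
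underestimated noise level. No prior can both adapt at the exact minimax rate and remain adaptive
when the noise variance is underestimated by an arbitrary constant factor. In white noise we
determine the trade-off over all priors, including the constant, and show that the Poisson prior
attains it. The incompatibility also holds for drift estimation for a one-dimensional SDE.
\end{abstract}

\section{Introduction}

Contraction rates for adaptive nonparametric Bayes procedures often exceed the minimax rate by a
logarithmic factor. Van Waaij and van Zanten \cite{WZ} give an example in which a small change
in the prior removes this factor. For an orthonormal basis $(\psi_j)$ of $L^2[0,1]$ they consider
\begin{equation}\label{eq: prior}
\begin{split}
J&\sim\text{Poisson or geometric},\\
s^2&\sim\text{inverse gamma},\\
f\given s,J&\sim s\sum_{j\le J}j^{-1/2-\alpha}Z_j\psi_j,
\end{split}
\end{equation}
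with $\alpha>0$ and independent standard normal $Z_j$. For a truth of Sobolev smoothness $\beta$
they obtain the rate $(n/\log n)^{-\beta/(1+2\beta)}$. For $\beta\le\alpha+1/2$ they remove the
logarithm, under a condition that the geometric distribution satisfies and the Poisson
distribution does not. Judged by these results the Poisson prior is simply the worse choice.
Does the logarithm buy anything?

We show that it does. Suppose that the true noise variance is $\kappa$ times the variance used in
the likelihood. Equivalently, the correct likelihood is raised to a power $\kappa>1$, as with
cold posteriors \cite{We}. The Poisson prior then keeps its rates for every $\kappa$, while the
geometric prior stops adapting when $\kappa$ is large. Our main result is that the second fact
has nothing to do with the form of \eqref{eq: prior}. Take \emph{any} sequence of priors in the
white noise model, and suppose that at noise level $\kappa$ the posterior recovers the zero
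function at a rate faster than $n^{-\beta/(1+2\beta)}$. Then at the \emph{correct} noise level
its worst-case contraction radius over the $\beta$-Sobolev ball of radius $R$ is asymptotically
at least
\begin{equation}\label{eq: r}
r_n(\kappa)=\big((1+2\beta)R^2\big)^{\frac1{2+4\beta}}
\Big(\frac{\kappa-1}{n}\Big)^{\frac{\beta}{1+2\beta}}.
\end{equation}

The bound extends to levels that grow with $n$, and it is sharp. For $\beta\le\alpha+1/2$ the
Poisson prior tolerates levels almost up to $K_n=2\log n/(1+2\beta)$, and its radius is
$(1+o(1))r_n(K_n)$. So no equally robust prior improves on it, not even by a constant factor.
For every fixed $K\ge3$, a blockwise version of \eqref{eq: prior} tolerates all $\kappa<K$ and
attains $r_n(K)$ for all $\beta$ and $R$ simultaneously. In a class of models that includes
ergodic diffusions we prove a qualitative version: robustness to all $\kappa$ is incompatible
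with the exact rate, but compatible with a loss that diverges arbitrarily slowly.

Gao and Zhou \cite{GZ} asked whether a logarithmic loss is intrinsic to Bayesian adaptation, and
showed that it is not. Other priors that adapt at the exact rate can be found in
\cite{HRS,RS,AS}, and logarithmic lower bounds for particular priors in \cite{AGR,CKP,RS}. These
results assume a correct likelihood. Under misspecification, \cite{KV} gives sufficient conditions
for contraction and \cite{GO} gives examples of inconsistency. Powers $\kappa<1$ are treated in
\cite{BPY}. The robustness of marginal likelihood smoothing to correlated errors is studied in
\cite{KK}, and \cite{BN} obtains exact rates for posterior-like measures calibrated to a known
bound on the noise. Closest in spirit is the theory of minimal penalties of Birg\'e and Massart
\cite{BM}, who show that penalized model selection breaks down when the penalty per dimension is
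too small for the noise. Our lower bound needs no models or penalties and applies to all priors.

In form the bound resembles the constrained risk inequality of Brown and Low \cite{BL}, but its
source is different. The laws of the data at two noise levels are mutually singular, so an
estimator can read off $\kappa$ and is subject to no such trade-off. The obstruction comes from
using Bayes' formula with a fixed likelihood: the posterior at one data set is then an
exponential tilt of the posterior at any other.

Section \ref{sec: prior} describes the priors and the misspecified posterior. The main results
are stated in Section \ref{sec: main} and applied to two SDE models in Section \ref{sec: app}.
Sections \ref{sec: p1}--\ref{sec: p4} contain the proofs.

\section{Prior model}\label{sec: prior}

We identify $f\in L^2[0,1]$ with its coefficients $f_j=\ip f{\psi_j}$ and write $\|f\|$ for its
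norm. Let $\|f\|_\beta^2=\sum j^{2\beta}f_j^2$, let $H^\beta$ be the space on which this is
finite, and let $H^\beta(R)=\{f:\|f\|_\beta\le R\}$. Under $\PP_{f_0,\kappa}$ we observe
\begin{equation}\label{eq: model}
Y_j=\sqrt n f_{0,j}+\xi_j,\qquad j\in\NN,
\end{equation}
with independent $\xi_j\sim N(0,\kappa)$. The posterior is always computed as if $\kappa=1$:
\begin{equation}\label{eq: post}
\Pi(B\given Y)=\frac{\int_B e^{\sqrt n\ip fY-n\|f\|^2/2}\,\Pi(df)}
{\int e^{\sqrt n\ip fY-n\|f\|^2/2}\,\Pi(df)}.
\end{equation}
Almost surely, the series $\ip fY=\sum f_jY_j$ converges for $\Pi$-almost every $f$, and the
numerator is finite for bounded $B$. For $\kappa>1$ the denominator can be infinite, in which case
\eqref{eq: post} gives mass $0$ to bounded sets.

The \emph{Poisson prior} is \eqref{eq: prior} with $J$ and $s$ independent and a mass function $p$
of $J$ that satisfies
\begin{equation}\label{eq: p}
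-\log p(j)=j\log j+O(j),\qquad j\in\NN.
\end{equation}
The \emph{geometric prior} is \eqref{eq: prior} with geometric $J$. We use two bounds from
\cite[Theorems 3.1 and 3.2]{WZ}. If $f_0\in H^\beta$, then
\begin{equation}\label{eq: pm}
\Pi(f:\|f-f_0\|\le\eps_n)\ge e^{-n\eps_n^2}
\end{equation}
for large $n$, where $\eps_n$ is a multiple of $(n/\log n)^{-\beta/(1+2\beta)}$ for the Poisson
prior, and a multiple of $n^{-\beta/(1+2\beta)}$ for the geometric prior if $\beta\le\alpha+1/2$.

To define the \emph{block prior} with parameter $K>1$, split $\NN$ into consecutive blocks
$I_1,I_2,\ldots$ with $|I_l|=l$ and put $\phi(x)=x-1-\log x$. The blocks are independent, and
block $l$ is switched on with probability
\[
q_l=\tfrac12e^{-l\phi(K)/2}.
\]
If it is on, $s_l^2$ has the inverse gamma density $e^{-\sqrt l}x^{-2}\exp(-e^{-\sqrt l}/x)$.
If it is off, $s_l=0$. Given $s_l$, the $f_j$ with $j\in I_l$ are independent $N(0,s_l^2)$.
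Almost surely only finitely many blocks are on. Blockwise scales and switches were used in
\cite{GZ} and \cite{HRS}, and the function $\phi$ plays a similar role in block thresholding
\cite{Cai}. None of the three priors depends on $n$, $\beta$ or $R$.

\section{Main results}\label{sec: main}

For $\beta,R>0$ and $\kappa>1$ define the dimension
\[
k_n(\kappa)=\Big(\frac{(1+2\beta)R^2n}{\kappa-1}\Big)^{1/(1+2\beta)}.
\]
It is related to the radius \eqref{eq: r} by
\begin{equation}\label{eq: k}
nr_n^2(\kappa)=(\kappa-1)k_n(\kappa)=(1+2\beta)\,nR^2k_n(\kappa)^{-2\beta}.
\end{equation}

\begin{thm}\label{thm: lower}
Let $\beta,R>0$. Suppose that $\liminf\kappa_n>1$, $\kappa_n=o(n)$ and
$n\delta_n^2=o(k_n(\kappa_n))$. Then for every sequence of priors $\Pi_n$ on $L^2[0,1]$ and every
$\eta\in(0,1)$,
\begin{multline*}
\EE_{0,\kappa_n}\Pi_n(\|f\|\le\delta_n\given Y)\\
+\inf_{f_0\in H^\beta(R)}\EE_{f_0,1}\Pi_n\big(\|f-f_0\|\le(1-\eta)r_n(\kappa_n)\given Y\big)
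\le1+o(1).
\end{multline*}
\end{thm}

The proof is given in Section \ref{sec: p1}. We say that the priors \emph{tolerate} $\kappa_n$
(at smoothness $\beta$) if the first term tends to $1$ for some $\delta_n$ as in the theorem.
This is a weak requirement. For constant $\kappa$ it only says that the zero function is recovered
at some rate $o(n^{-\beta/(1+2\beta)})$, which is necessary for adaptation to any smoothness
above $\beta$. We say that the posterior has \emph{radius $\rho_n$ at level $\kappa_n$} if
\[
\inf_{f_0\in H^\beta(R)}\EE_{f_0,\kappa_n}\Pi_n(\|f-f_0\|\le\rho_n\given Y)\to1.
\]
By Theorem \ref{thm: lower}, priors that tolerate $\kappa_n$ cannot have radius
$(1-\eta)r_n(\kappa_n)$ at level $1$. The Poisson prior attains this bound.

\begin{thm}\label{thm: poisson}
Let $\Pi$ be the Poisson prior, $0<\beta\le\alpha+1/2$, $R>0$ and $K_n=2\log n/(1+2\beta)$.
\begin{itemize}
\item[(i)] For every $\eta>0$, the posterior has radius $(1+\eta)r_n(K_n)$ at level $1$.
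\item[(ii)] If $1<\kappa_n\le\gamma K_n$ for some $\gamma<1$, then $\Pi$ tolerates $\kappa_n$, and
the posterior has radius $Dr_n(K_n)$ at level $\kappa_n$ for a constant $D$.
\end{itemize}
\end{thm}

Apply Theorem \ref{thm: lower} with $\kappa_n=\gamma K_n$ and let $\gamma\uparrow1$. It follows
that no sequence of priors that tolerates the levels in (ii) has radius $(1-\eta)r_n(K_n)$ at
level $1$. In particular $r_n(K_n)$ is the exact worst-case radius of the Poisson prior. The next
theorem gives the same conclusion for bounded noise levels.

\begin{thm}\label{thm: block}
Let $\Pi$ be the block prior with $K\ge3$. For all $\beta,R>0$ the following hold.
\begin{itemize}
\item[(i)] For every $\eta>0$, the posterior has radius $(1+\eta)r_n(K)$ at level $1$.
\item[(ii)] If $1<\kappa<K$, then $\Pi$ tolerates $\kappa$, and the posterior has radius
$Dn^{-\beta/(1+2\beta)}$ at level $\kappa$ for a constant $D$.
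\end{itemize}
\end{thm}

These two theorems are proved in Sections \ref{sec: p2} and \ref{sec: p3}. For $K\ge3$, the
smallest radius among priors that tolerate every $\kappa<K$ is thus $(1+o(1))r_n(K)$, and it does
not help to let the prior depend on $n$, $\beta$ or $R$. For $1<K<3$ we obtain the order but not
the optimal constant. Some restriction on $K$ is needed, since $r_n(K)$ falls below Pinsker's
bound \cite{Pi} as $K\downarrow1$.

Our last result concerns a fixed prior. It requires no uniformity in $f_0$ and covers more models.
Suppose that for $T\ge1$ we observe $X^{(T)}$, with law indexed by $f\in L^2[0,1]$. Assume that
under every $f_0$ the log-likelihood ratio is
\begin{equation}\label{eq: lik}
\begin{gathered}
\ell(f)=M(f-f_0)-\tfrac12Q(f-f_0),\\
M(h)=\int h(U_t)V_t\,dW_t,\qquad Q(h)=\int h^2(U_t)V_t^2\,dt.
\end{gathered}
\end{equation}
Here $W$ is a Brownian motion, $U$ and $V$ are predictable, the integrals run over a finite
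interval, and $h=0$ outside $[0,1]$. Assume also that there are constants $0<c<C$, which may
depend on $f_0$, such that as $T\to\infty$,
\begin{equation}\label{eq: A}
\PP_{f_0}(A_T)\to1,\qquad A_T=\{cT\|h\|^2\le Q(h)\le CT\|h\|^2\text{ for all }h\}.
\end{equation}
The \emph{$\kappa$-posterior} is $\Pi_\kappa(df\given X^{(T)})\propto e^{\kappa\ell(f)}\Pi(df)$,
with the same convention as in \eqref{eq: post}. It contracts around $f_0$ at rate $\eps_T$ if
$\Pi_\kappa(\|f-f_0\|\le D_T\eps_T\given X^{(T)})\to1$ in $\PP_{f_0}$-probability whenever
$D_T\to\infty$.

\begin{thm}\label{thm: general}
Assume \eqref{eq: lik} and \eqref{eq: A}.
\begin{itemize}
\item[(i)] Let $\Pi$ be any prior and $\beta>0$. Suppose that the ordinary posterior contracts
around every $f_0\in H^\beta$ at rate $T^{-\beta/(1+2\beta)}$. Then there are a function $f_*$
with finitely many nonzero coefficients and constants $\kappa_0,d>0$ such that for all
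$\kappa\ge\kappa_0$,
\[
\Pi_\kappa\big(\|f-f_*\|\le d\kappa^{-1}T^{-\beta/(1+2\beta)}\given X^{(T)}\big)\to0
\quad\text{in $\PP_{f_*}$-probability}.
\]
\item[(ii)] For the Poisson prior and all $\kappa\ge1$, $\beta>0$ and $f_0\in H^\beta$, the
$\kappa$-posterior contracts around $f_0$ at rate $(T/\log T)^{-\beta/(1+2\beta)}$.
\item[(iii)] For every $\omega_T\to\infty$ there is a prior for which (ii) holds with the rate
$\omega_TT^{-\beta/(1+2\beta)}$.
\end{itemize}
\end{thm}

The proof is given in Section \ref{sec: p4}. The function $f_*$ belongs to every Sobolev space.
Hence the exact rate at one smoothness level rules out, for large $\kappa$, adaptation to any
higher level, even up to logarithmic factors.

\section{Specific statistical settings}\label{sec: app}

\subsection{A signal in Gaussian white noise}

The model \eqref{eq: model} is the sequence form of $dX_t=f_0(t)\,dt+\sqrt{\kappa/n}\,dW_t$ on
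$[0,1]$. Suppose that a sequence of priors has radius $Dn^{-\beta/(1+2\beta)}$ at level $1$, as is
the case for the prior of \cite[Theorem 3.2]{GZ}. Theorem \ref{thm: lower} shows that as soon as
\[
\kappa>1+D^{2+1/\beta}\big((1+2\beta)R^2\big)^{-1/(2\beta)},
\]
the posterior mass of every ball of radius $o(n^{-\beta/(1+2\beta)})$ around the true signal
$f_0=0$ tends to zero. Theorem \ref{thm: general} applies as well. For noise variance $1/T$,
conditions \eqref{eq: lik} and \eqref{eq: A} hold with $U_t=t$ and $V_t=\sqrt T$, and the
$\kappa$-posterior is \eqref{eq: post} with $n=\kappa T$.

\subsection{The drift of an ergodic diffusion}

Let $X^{(T)}=(X_t:t\le T)$ be the weak solution of
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0,
\]
where $\sigma$ is continuous and bounded away from $0$. On $[0,1]$ the drift $b$ equals the
unknown $f$. Elsewhere it is known and locally bounded, and such that $X$ is recurrent with finite
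speed measure. This property does not depend on $f$. By Girsanov's formula \eqref{eq: lik} holds
with $U_t=X_t$ and $V_t=1/\sigma(X_t)$. The $\kappa$-posterior is what results from using
$\sigma^2/\kappa$ in place of $\sigma^2$.

If $\lambda_T$ is the Lebesgue density of the occupation measure of $X^{(T)}$, then
$Q(h)=\int_0^1h^2\sigma^{-2}\lambda_T\,dx$. For a recurrent diffusion with finite speed measure,
$\lambda_T/T$ converges in probability to the invariant density, uniformly on compact sets (see
\cite{vZ,MVZ}). That density is positive and continuous here, so \eqref{eq: A} holds and Theorem
\ref{thm: general} applies.

In both models the geometric prior satisfies the hypothesis of Theorem \ref{thm: general}(i) for
$\beta\le\alpha+1/2$, as we check in Section \ref{sec: up}. It therefore stops adapting for large
$\kappa$, whereas the Poisson prior keeps its rates.

\section{Proof of Theorem \ref{thm: lower}}\label{sec: p1}

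We work with $h=\sqrt nf$ and write $\Pi(\cdot\given Y)$ for its posterior. Put $\kappa=\kappa_n$,
$k=\lfloor k_n(\kappa)\rfloor$ and $v=(1-\eta)(\kappa-1)$. Then $k\to\infty$ and $v\asymp\kappa$.
Let $P$ be the projection on the first $k$ coordinates.

Let $\theta_1,\ldots,\theta_k$ be independent $N(0,v)$, let $\theta_j=0$ for $j>k$, and put
$Y=\theta+Z$ for an independent standard normal sequence $Z$. Define a random set and an event by
\[
S=\{h:\|h\|^2\le9kv,\ \ip h{PY}\ge\eta kv/4\},\qquad E=\{\Pi(S\given Y)\ge1/k\}.
\]
We show that the second term in the theorem is at most $\PP(E)+o(1)$ and that the first is at most
$\PP(E^c)+o(1)$.

\subsection{The correct noise level}

As in Pinsker's argument \cite{Pi}, the random signal lies in the Sobolev ball with probability
tending to one. Indeed, $n^{-1}\sum j^{2\beta}\theta_j^2$ has mean tending to $(1-\eta)R^2$ and
variance $O(1/k)$. Let $h$ be a draw from $\Pi(\cdot\given Y)$, conditionally independent of
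$\theta$ given $Y$. The infimum in the theorem is then at most $\PP(F)+o(1)$, where
\[
F=\{\|h-\theta\|^2\le(1-\eta)^2nr_n^2(\kappa)\}.
\]
We have $\|\theta\|^2/(kv)\to1$ in probability, and $kv\sim(1-\eta)nr_n^2(\kappa)$ by
\eqref{eq: k}. Since $\sqrt{1-\eta}<1-\eta/3$, the event $F$ implies, outside an event of vanishing
probability, that $\|h-\theta\|\le(1-\eta/3)\|\theta\|$ and hence that
\begin{equation}\label{eq: corr}
\|h\|^2\le9kv,\qquad\ip h\theta\ge\eta\|\theta\|^2/3.
\end{equation}
Now write
\[
\theta=\frac v{1+v}PY+\zeta.
\]
The vector $\zeta$ is $N(0,\frac v{1+v}I_k)$ and independent of $(Y,h)$. On $\{\|h\|^2\le9kv\}$
we therefore have $\ip h\zeta=O_P(\sqrt{kv})=o_P(kv)$. So outside another event of vanishing
probability, \eqref{eq: corr} implies that $h\in S$. We conclude that
\[
\PP(F)\le\EE\,\Pi(S\given Y)+o(1)\le\PP(E)+o(1).
\]

\subsection{The inflated noise level}

Let $\lambda=\sqrt{\kappa/(1+v)}$. Then $\liminf\lambda>1$ and $\lambda\le(1-\eta)^{-1/2}$. Let
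$G$ be independent of $Y$, with $G_j=0$ for $j\le k$ and independent $N(0,\kappa-1)$ coordinates
for $j>k$. The sequence
\[
Y'=Y+(\lambda-1)PY+G
\]
has independent $N(0,\kappa)$ coordinates, so its law is $\PP_{0,\kappa}$. Put
$B=\{h:\|h\|^2\le n\delta_n^2\}$ and $\Lambda(h)=(\lambda-1)\ip h{PY}+\ip hG$. By
\eqref{eq: post},
\begin{equation}\label{eq: tilt}
\Pi(B\given Y')\le\frac{\int_Be^{\Lambda(h)}\,\Pi(dh\given Y)}{\int_Se^{\Lambda(h)}\,\Pi(dh\given Y)}
\qquad\text{on }E.
\end{equation}

Given $Y$, the numerator has expectation at most
\[
\exp\big((\lambda-1)\sqrt n\delta_n\|PY\|+\kappa n\delta_n^2/2\big).
\]
Since $\|PY\|^2=O_P(\kappa k)$ and $n\delta_n^2=o(k)$, Markov's inequality shows that the numerator
is at most $\exp(o_P(\kappa k))$.

On $E$, let $\nu$ be the law $\Pi(\cdot\given Y)$ conditioned on $S$. By Jensen's inequality the
logarithm of the denominator is at least
\[
-\log k+(\lambda-1)\eta kv/4+\int\ip hG\,\nu(dh).
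\]
Given $Y$, the last term has second moment at most $9\kappa kv$, so it is $O_P(\kappa\sqrt k)$. The
middle term is at least a positive constant times $\kappa k$. It follows from \eqref{eq: tilt}
that $1_E\,\Pi(B\given Y')\to0$ in probability. Hence $\EE\,\Pi(B\given Y')\le\PP(E^c)+o(1)$.
\qed

\section{Proof of Theorem \ref{thm: poisson}}\label{sec: p2}

In this section and the next, $\theta=\sqrt nf_0$ and $h$ is a posterior draw of $\sqrt nf$.
Probabilities refer to the joint law of the data and the draw, and all bounds are uniform in
$f_0\in H^\beta(R)$.

Write $K=K_n$, $k_n=k_n(K)$ and $a=1+2\alpha$. We treat (i) and (ii) together by taking
$1\le\kappa\le\gamma K$, with $\gamma=1/2$ in case (i). Fix $\delta>0$ so small that
$\gamma'=\gamma(1+\delta)+2\delta<1$.

\subsection{The marginal likelihood}

Given $(J,s)$, let $\tau_j=ns^2j^{-a}1_{j\le J}$ and $w_j=\tau_j/(1+\tau_j)$, and put
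\[
b=\sum_j(1-w_j)\theta_j^2,\qquad L=\sum_j\log(1+\tau_j).
\]
By conjugacy $h_j=w_jY_j+\sqrt{w_j}Z_j$, with standard normal $Z_j$ independent of $(Y,J,s)$.
Therefore
\begin{equation}\label{eq: err}
\|h-\theta\|\le\sqrt b+\Big(\sum_{j\le J}\xi_j^2\Big)^{1/2}+\Big(\sum_{j\le J}Z_j^2\Big)^{1/2}.
\end{equation}
The marginal likelihood is $\exp((\sum w_jY_j^2-L)/2)$. Dropping a factor that does not depend on
$(J,s)$, we find that the posterior of $(J,s)$ has density $e^{-\Psi/2}/N$ relative to the prior,
where $N$ is the normalizing constant and
\[
\Psi=b+2\sum_j(1-w_j)\theta_j\xi_j-\sum_jw_j\xi_j^2+L.
\]

Let $b_k=\sum_{j>k}\theta_j^2$, $T_k=\sum_{j>k}\theta_j\xi_j$ and
\[
\Delta=\sup_{k\ge0}\max\Big\{\sum_{j\le k}\xi_j^2-(1+\delta)\kappa k,\ 2|T_k|-\delta b_k\Big\}.
\]
Then $\Delta=O_P(\kappa)$. For the first expression this follows from the strong law. For the
second, $(T_k)$ is distributed as $(W_{\kappa b_k})$ for a Brownian motion $W$, and
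$\sup_t(2|W_{\kappa t}|-\delta t)$ is distributed as $\kappa\sup_t(2|W_t|-\delta t)$.

Set $w_0=1$. The numbers $\mu_k=w_k-w_{k+1}$, $k\ge0$, are nonnegative and sum to one. Moreover
$b=\sum\mu_kb_k$ and $\sum(1-w_j)\theta_j\xi_j=\sum\mu_kT_k$. Hence, for all $(J,s)$,
\begin{equation}\label{eq: psi}
(1-\delta)b-(1+\delta)\kappa J-2\Delta\le\Psi\le(1+\delta)b+L+\Delta.
\end{equation}
In particular $N$ is almost surely finite, by \eqref{eq: p}.

\subsection{Prior mass}

There is an integer $1\le k\le k_n+1$ such that
\begin{equation}\label{eq: oracle}
b_k+Kk\le K(k_n+1).
\end{equation}
To see this, take $k=\lceil k_nV^{1/(2\beta)}\rceil$ with $V$ uniform on $(0,1)$. Then
$\PP(k<j)\le(j/k_n)^{2\beta}$, so $\EE b_k\le nR^2k_n^{-2\beta}\le Kk_n/(1+2\beta)$ by
\eqref{eq: k}. Also $\EE k\le1+2\beta k_n/(1+2\beta)$. Thus \eqref{eq: oracle} holds on average.

Consider $J=k$ and $s^2\in[t,2t]$, where $t=Kk_n^a/n\asymp k_n^{2\alpha-2\beta}$. Since
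$\beta\le\alpha+1/2$ we have $t\gtrsim1/k_n$, so the inverse gamma mass of $[t,2t]$ is at least
$e^{-O(k_n)}$. Since $k\le n^{1/(1+2\beta)}$ for large $n$, \eqref{eq: p} gives
$-2\log p(k)\le Kk+O(k_n)$. For $j\le k$, the number $\tau_j$ lies between $K(k_n/j)^a$ and twice
that value. Therefore $L=O(k_n\log K)$ and, because $a\ge2\beta$,
\[
b\le b_k+\sum_{j\le k}\frac{\theta_j^2}{\tau_j}\le b_k+\frac{nR^2k^{a-2\beta}}{Kk_n^a}=b_k+O(k_n).
\]
Together with \eqref{eq: psi} and \eqref{eq: oracle} this shows that with probability tending to
one,
\begin{equation}\label{eq: N}
N\ge\exp\big(-(1+2\delta)Kk_n/2\big).
\end{equation}
If $f_0=0$, then $\Psi\le L$, and restricting to $J=1$ and $s\le1$ gives $N\gtrsim n^{-1/2}$.

\subsection{Bias and dimension under the posterior}

Let $J_n=e^{\gamma'K/2}=n^{\gamma'/(1+2\beta)}$, which is smaller than $k_n$ by a power of $n$.
We have $(1+\delta)\kappa+\delta K\le(\gamma'-\delta)K$. By \eqref{eq: p},
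$p(j)e^{(\gamma'-\delta)Kj/2}\le e^{-j}$ for all $j>J_n$ if $n$ is large. The lower bound in
\eqref{eq: psi} now gives
\begin{equation}\label{eq: mom}
\EE\big(e^{((1-\delta)b+\delta KJ)/2}\given Y\big)
\le\frac{e^\Delta}N\sum_jp(j)e^{(\gamma'-\delta)Kj/2}\le\frac{e^\Delta(1+e^{KJ_n})}N.
\end{equation}
By \eqref{eq: N} and Markov's inequality, with probability tending to one,
\[
(1-\delta)b+\delta KJ\le(1+3\delta)Kk_n.
\]
Inserting this in \eqref{eq: err} and using the law of large numbers, we obtain that with
probability tending to one,
\[
\|h-\theta\|\le\Big(\frac{1+3\delta}{1-\delta}Kk_n\Big)^{1/2}+C_\delta\sqrt{\kappa k_n}
\]
for a constant $C_\delta$. Since $Kk_n\sim nr_n^2(K)$, this proves the radius bound in (ii). If
$\kappa=1$ the last term is negligible, and (i) follows by taking $\delta$ small.

If $f_0=0$, then \eqref{eq: mom} and $N\gtrsim n^{-1/2}$ give $J=O_P(J_n)$. Hence
$\|h\|^2=O_P(KJ_n)$ by \eqref{eq: err}. So $\Pi$ tolerates $\kappa_n$, with
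$n\delta_n^2=K^2J_n$, which is $o(k_n(K))$ and therefore $o(k_n(\kappa_n))$.
\qed

\section{Proof of Theorem \ref{thm: block}}\label{sec: p3}

Let $1\le\kappa<K$. A superscript $l$ denotes restriction to the block $I_l$. For a given block
put
\[
t=\|\theta^l\|^2/l,\qquad y=\|Y^l\|^2/l,\qquad u=1/(1+ns_l^2),
\]
so that $u=1$ if the block is off. As a function of $u$, the marginal likelihood of the block is
proportional to $u^{l/2}e^{-uly/2}$, and hence to $e^{-l\phi(uy)/2}$. The posterior odds that the
block is on are therefore at most
\begin{equation}\label{eq: odds}
\exp\big(-l(\phi(K)-\phi(y\vee1))/2\big).
\end{equation}
Almost surely $y\to\kappa$ as $l\to\infty$, so these odds are summable. Thus the denominator in
\eqref{eq: post} is finite and the posterior is a product over the blocks. With an independent
standard normal sequence $Z$,
\begin{equation}\label{eq: draw}
h^l-\theta^l=\xi^l-uY^l+\sqrt{1-u}\,Z^l=(1-u)\xi^l-u\theta^l+\sqrt{1-u}\,Z^l.
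\end{equation}
The first expression gives
\begin{equation}\label{eq: crude}
\|h^l-\theta^l\|^2\le3\big(\|\xi^l\|^2+uyl+\|Z^l\|^2\big).
\end{equation}
The statements below hold with probability tending to one, simultaneously for all blocks in the
range considered.

\subsection{Short blocks}

Let $l<\log^3n$. Then $\|Y^l\|^2=O(n)$. Restricting to $s_l^2\in[1,2]$ shows that the prior
integral of $u^{l/2}e^{-uly/2}$ is at least $e^{-O(\log^4n)}$. The integrand is at most
$e^{-uly/2}$, so $uyl=O(\log^4n)$ under the posterior. By \eqref{eq: crude}, these blocks together
contribute $O(\log^7n)$ to $\|h-\theta\|^2$, which is negligible.

\subsection{Long blocks}

Let $l\ge\log^3n$. Fix $\delta\in(0,K-\kappa)$, and let $\eps>0$ be sufficiently small in terms of
$\delta$ and $K$. By exponential tail bounds and a union bound over $l$,
\begin{equation}\label{eq: conc}
\begin{gathered}
\big|\|\xi^l\|^2-\kappa l\big|,\ \big|\|Z^l\|^2-l\big|,\ |\ip{\xi^l}{Z^l}|\le\eps l,\\
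|\ip{\theta^l}{\xi^l}|,\ |\ip{\theta^l}{Z^l}|\le\eps l\sqrt t.
\end{gathered}
\end{equation}
In particular $|y-(\kappa+t)|\le2\eps(\kappa+t)$.

Call a block \emph{weak} if $t\le K-\kappa-\delta$. A weak block has $y\le K-\delta/2$. By
\eqref{eq: odds} all weak blocks are off, so their squared errors equal $\|\theta^l\|^2$. Since
$\|\theta^l\|^2\le nR^2l^{-2\beta}$, all blocks with $l>n$ are weak when $n$ is large.

We claim that $uy\le K+\delta$ for $\log^3n\le l\le n$. We may assume that $y>K+\delta$, and we have
$y=O(n)$. The values of $s_l^2$ with $1\le uy\le1+1/l$ form an interval of length at least $n^{-2}$
inside $[1/(2n),O(1)]$. On this interval $l\phi(uy)\le1$, and the inverse gamma density is at least
a constant times $e^{-\sqrt l}$. Hence
\[
\Pi(uy>K+\delta\given Y)\lesssim n^2e^{\sqrt l}\exp\big(-l(\phi(K+\delta)-\phi(K))/2\big).
\]
The sum of these bounds over $l\ge\log^3n$ tends to zero, which proves the claim.

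By \eqref{eq: crude}, the squared error on a block that is not weak is $O(l)$. For $\kappa=1$ we
need the constant. In that case $u\sqrt t\le u(1+t)\le K+2\delta$. The second expression in
\eqref{eq: draw} and the bounds \eqref{eq: conc} give
\begin{align*}
\|h^l-\theta^l\|^2/l&\le u^2t+(1-u)^2+(1-u)+4\eps(1+u\sqrt t)\\
&=u^2(1+t)+2-3u+4\eps(1+u\sqrt t)\\
&\le2+u(K+2\delta-3)+\delta\le K-1+3\delta.
\end{align*}
The last step uses $K\ge3$. Combining the two types of blocks, we have for all long blocks
\begin{equation}\label{eq: blockor}
\|h^l-\theta^l\|^2\le A\min\big\{\|\theta^l\|^2,(K-1)l\big\},
\end{equation}
where $A$ is a constant. For $\kappa=1$ we can take $A=(K-1+3\delta)/(K-1-\delta)$.

\subsection{Summation}

Let $k_n=k_n(K)$ and $\lambda_l=1\wedge(\min I_l/k_n)^{2\beta}$. A minimum is bounded by any convex
combination, so
\[
\sum_l\min\big\{\|\theta^l\|^2,(K-1)l\big\}
\le\sum_l\lambda_l\|\theta^l\|^2+(K-1)\sum_l(1-\lambda_l)l.
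\]
The first sum on the right is at most $nR^2k_n^{-2\beta}=(K-1)k_n/(1+2\beta)$. The second is $k_n$
times a Riemann sum with mesh $O(k_n^{-1/2})$ for $\int_0^1(1-x^{2\beta})\,dx=2\beta/(1+2\beta)$.
The total is therefore at most $(1+o(1))nr_n^2(K)$. With \eqref{eq: blockor} this proves the radius
bound in (ii), and (i) follows by taking $\delta$ small. Tolerance follows by applying the radius
bound in (ii) at $f_0=0$ with a larger value of $\beta$.
\qed

\section{Proof of Theorem \ref{thm: general}}\label{sec: p4}

Let $B(f,\eps)$ denote the closed $L^2$-ball. We start with three estimates under a truth $f_0$.
Since $\EE e^{M(h)-Q(h)/2}\le1$ for all $h$, we have for $x>0$ and $\kappa\ge1$,
\begin{gather}
\label{eq: tail}\PP(A_T,\ M(h)>x)\le\exp\big(-x^2/(2CT\|h\|^2)\big),\\
\label{eq: num}\EE\,1_{A_T}\int_{B(f_0,\eps)}e^{\kappa\ell}\,d\Pi
\le\Pi(B(f_0,\eps))\,e^{(\kappa^2-\kappa)CT\eps^2/2}.
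\end{gather}
Next let $B\subset B(f_0,\rho)$ be a ball of positive prior mass, and let $\bar f_B\in B$ be the
mean of the prior conditioned on $B$. By Jensen's inequality and the stochastic Fubini theorem,
\begin{equation}\label{eq: den}
\int e^{\kappa\ell}\,d\Pi\ge\Pi(B)\exp\big(\kappa M(\bar f_B-f_0)-\kappa CT\rho^2/2\big)
\qquad\text{on }A_T.
\end{equation}

\subsection{Prior mass}

The next lemma iterates the comparison of prior masses that underlies the lower bounds of
Castillo \cite{Ca}.

\begin{lem}\label{lem: mass}
Under the hypothesis of part (i), there are $m,R>0$ and a function $f_*$ with finitely many nonzero
coefficients such that
\begin{equation}\label{eq: mass}
\Pi(B(f,\eps))\ge\exp(-m\eps^{-1/\beta})\quad\text{for all }\eps\in(0,1]
\end{equation}
whenever $\|f-f_*\|_\beta\le R$.
\end{lem}

\begin{proof}
Fix $f_0\in H^\beta$ and put $\mu(\eps)=\Pi(B(f_0,\eps))$. There is a $D$ such that for all large
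$T$, with probability at least $3/4$, the posterior gives mass at least $1/2$ to
$B(f_0,DT^{-\beta/(1+2\beta)})$. Otherwise contraction would fail for some $D_T\to\infty$. In
particular $\mu(\eps)>0$ for all $\eps>0$.

For small $\eps$, let $T$ be the smallest integer with $DT^{-\beta/(1+2\beta)}\le\eps$. Then
$T\eps^2\asymp\eps^{-1/\beta}$. By \eqref{eq: num}, $\int_{B(f_0,\eps)}e^\ell\,d\Pi\le4\mu(\eps)$
with probability at least $3/4-o(1)$. By \eqref{eq: den} and \eqref{eq: tail},
$\int e^\ell\,d\Pi\ge\mu(2\eps)e^{-3CT\eps^2}$ with probability $1-o(1)$. The three events
intersect, so there are $C',\eps_0>0$ such that
\[
\mu(\eps)\ge\mu(2\eps)\exp(-C'\eps^{-1/\beta}),\qquad\eps\le\eps_0.
\]
Iterating and summing a geometric series gives \eqref{eq: mass} at $f=f_0$, for some $m$ depending
on $f_0$.

Thus the sets $F_m$ of all $f\in H^\beta$ that satisfy \eqref{eq: mass}, $m\in\NN$, cover the
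Hilbert space $H^\beta$. They are closed, because $f\mapsto\Pi(B(f,\eps))$ is upper
semicontinuous. By Baire's theorem some $F_m$ has nonempty interior. This interior contains a
finite series, which we take as $f_*$.
\end{proof}

\subsection{The lower bound}

\begin{lem}\label{lem: noise}
Let $k=k_T\to\infty$ and $\mathbf M=(M(\psi_1),\ldots,M(\psi_k))$. There is a $c_1>0$ such that
$\|\mathbf M\|\ge c_1\sqrt{kT}$ with probability tending to one.
\end{lem}

\begin{proof}
The vector $\mathbf M$ is the terminal value of a continuous local martingale $\mathbf M_t$ with
bracket matrix $\mathbf Q_t$. Let $\tau$ be the first time that the largest eigenvalue of
$\mathbf Q_t$ exceeds $CT$, or the terminal time if this does not happen. For $x\in\mathbb R^k$,
the process $\exp(i\ip x{\mathbf M_t}+x^\top\mathbf Q_tx/2)$ stopped at $\tau$ is a bounded
martingale. Let $G$ be an independent standard normal vector. It follows that
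\[
\mathbf M_\tau+(CT\,I_k-\mathbf Q_\tau)^{1/2}G
\]
has characteristic function $e^{-CT\|x\|^2/2}$, so its norm is $(1+o_P(1))\sqrt{CkT}$. On $A_T$ we
have $\mathbf M_\tau=\mathbf M$, and the second summand has norm at most $\sqrt{(C-c)T}\,\|G\|$.
Hence any positive $c_1<\sqrt C-\sqrt{C-c}$ will do.
\end{proof}

We now prove part (i), working under the truth $f_*$ of Lemma \ref{lem: mass}. Put
$k=\lfloor T^{1/(1+2\beta)}\rfloor$. Choose $c_2\in(0,R]$ and $\delta\in(0,1)$ with
$2\delta\sqrt C+2Cc_2\le c_1/4$, and let $\rho=c_2\sqrt{k/T}$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere in the span of $\psi_1,\ldots,\psi_k$, with at
most $5^k$ points. For $g\in\mathcal N$ we have $\|\rho g\|_\beta\le\rho k^\beta\le R$. By Lemma
\ref{lem: mass}, the ball $B_g=B(f_*+\rho g,\delta\rho)$ has prior mass at least $e^{-C_1k}$, where
$C_1$ does not depend on $g$, $T$ or $\kappa$. Write $\bar f_{B_g}=f_*+\rho g+z_g$, so that
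$\|z_g\|\le\delta\rho$. By \eqref{eq: tail},
\[
\PP\Big(A_T,\ \min_{g\in\mathcal N}M(z_g)<-2\delta\rho\sqrt{CkT}\Big)\le5^ke^{-2k}\to0.
\]
Some $g\in\mathcal N$ satisfies $M(g)\ge\|\mathbf M\|/2$. Inequality \eqref{eq: den} holds for all
the balls $B_g\subset B(f_*,2\rho)$ simultaneously. With Lemma \ref{lem: noise} we find that with
probability tending to one,
\[
\log\int e^{\kappa\ell}\,d\Pi\ge-C_1k+\kappa c_2k\big(c_1/2-2\delta\sqrt C-2Cc_2\big)
\ge(\kappa c_1c_2/4-C_1)k.
\]
For a suitable $\kappa_0\ge1$, this is at least $2k$ for all $\kappa\ge\kappa_0$. On the other
hand, for $\eps=C^{-1/2}\kappa^{-1}T^{-\beta/(1+2\beta)}$ the right-hand side of \eqref{eq: num} is
at most $e^k$. Markov's inequality completes the proof of (i).

\subsection{The upper bounds}\label{sec: up}

Let $\Pi$ be a prior on series with a finite number $J$ of terms. Suppose that \eqref{eq: pm} holds
with $n=T$, for some $\eps_T$ with $T\eps_T^2\to\infty$. By \eqref{eq: den} and \eqref{eq: tail},
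with probability tending to one,
\begin{equation}\label{eq: den2}
\int e^{\kappa\ell}\,d\Pi\ge e^{-(1+\kappa C)T\eps_T^2}.
\end{equation}
For each $j$, apply \eqref{eq: tail} with $x^2=4CT(j+1+T\eps_T^2)$ to a $1/2$-net of the unit sphere
in the span of $f_0,\psi_1,\ldots,\psi_j$. The net has at most $5^{j+1}$ points. A union bound shows
that with probability tending to one, for all $j$ and all $h$ in this span,
\[
M(h)\le4\|h\|\sqrt{CT(j+1+T\eps_T^2)}.
\]
On $A_T$ this gives $\ell(f)\le C_2(J+1+T\eps_T^2)-cT\|f-f_0\|^2/4$, with $C_2=16C/c$. Hence
\begin{equation}\label{eq: num2}
\int_{\|f-f_0\|>D\eps_T}e^{\kappa\ell}\,d\Pi
\le e^{\kappa(C_2-cD^2/4)T\eps_T^2}\int e^{\kappa C_2(J+1)}\,d\Pi.
\end{equation}
Suppose that all exponential moments of $J$ are finite. Then the $\kappa$-posterior is proper on
this event. Taking $D$ large in \eqref{eq: num2} and comparing with \eqref{eq: den2}, we see that it
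contracts at rate $\eps_T$ for every $\kappa\ge1$. In view of \eqref{eq: p} and \eqref{eq: pm},
this proves (ii).

For the geometric prior and $\kappa=1$, the same argument applies on $\{J\le C_3T\eps_T^2\}$. The
integral of $e^\ell$ over the complement has expectation at most $\Pi(J>C_3T\eps_T^2)$, which is
negligible relative to \eqref{eq: den2} for large $C_3$. This gives the exact rate for
$\beta\le\alpha+1/2$ that was used in Section \ref{sec: app}.

For (iii), choose $1\le\lambda_j\uparrow\infty$ such that $\lambda_{\lceil T\rceil}\le\omega_T^2$
for large $T$. Take \eqref{eq: prior} with $p(j)\propto e^{-j\lambda_j}$, and give $\alpha$ an
independent prior with full support on $\NN$. All exponential moments of $J$ are then finite. Given
$f_0\in H^\beta$, fix an integer $\alpha\ge\beta$. The geometric prior with this $\alpha$ satisfies
\eqref{eq: pm} with $\eps_T\asymp T^{-\beta/(1+2\beta)}$. For large $C_3$, at least half of the mass
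in \eqref{eq: pm} comes from values $J\le C_3T\eps_T^2$. These values are at most $T$ when $T$ is
large, so they satisfy $p(J)\gtrsim\exp(-C_3\omega_T^2T\eps_T^2)$. The new prior therefore
satisfies \eqref{eq: pm} with a multiple of $\omega_T\eps_T$ in place of $\eps_T$, and (iii)
follows.
\qed

\end{document}
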